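# ORDER ESTIMATION UNDER VANISHING NOISE: EXACT LIMITS FOR NONSTATIONARY AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

We determine how fast the noise may die out if the order of a scalar autoregression, with a known upper bound, is to be estimated consistently. The errors $u_t$ are martingale differences with bounded conditional moments of a known order $\alpha>1$. One estimator is strongly consistent on the event $\sum|u_t|^{\alpha/(\alpha-1)}=\infty$, whatever the characteristic roots. On the complementary event the data coincide, up to an arbitrarily small probability, with those of an autoregression of another order. If $\alpha>2$ and the conditional variances decay like $t^{-\gamma}$, $\gamma>0$, then a strongly consistent estimator exists if and only if $\gamma\le1-2/\alpha$, whereas BIC is strongly consistent for all nonexplosive models if and only if $\gamma\le1/2-1/\alpha$. For nonexplosive models and $0<\gamma<1-2/\alpha$ we find all nondecreasing nonrandom penalties that give strong consistency.

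*AMS subject classifications.* Primary 62M10; secondary 62F12, 60G42.

*Key words and phrases.* Order estimation, vanishing noise, strong consistency, lower bounds, unit roots, explosive roots, information criteria.

## 1. Introduction

Strong consistency results for the order of a nonstationary autoregression usually rest on two assumptions about the martingale difference errors $u_t$. A conditional moment of order $\alpha>2$ is bounded above, and the conditional variances $\sigma_t^2$ are bounded below. Lai and Wei (1983) proved consistency of least squares for arbitrary roots under $\liminf\sigma_t^2>0$. Pötscher (1989) obtained consistent order estimators for nonexplosive models under the weaker condition

$$\liminf_{T\to\infty}T^{-1}\sum_{t\le T}\sigma_t^2>0\quad\text{a.s.}\tag{1.1}$$

Wei (1992) established consistency of BIC for nonexplosive models. Nielsen (2006) covered arbitrary roots, assuming $\alpha>4$ and $\liminf\sigma_t^2>0$. For stable models with a time-dependent variance see also Paulsen and Tjøstheim (1985).

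Pötscher discusses the lower bound on the variances in Remark 4 of his Section 2 and Remark 4 of his Section 3. A vanishing noise should make selection easier, but in an autoregression it also degrades the design. He keeps (1.1), or its pointwise version, in order to exclude models that are too small. The balance between the two effects is left undetermined.

We determine this balance, for scalar models with a known upper bound on the order. For any known $\alpha>1$ and arbitrary roots, the dividing line is the divergence of $\sum|u_t|^{\alpha/(\alpha-1)}$. For $\alpha>2$ it follows that (1.1) can be replaced by $\sum\sigma_t^{2\alpha/(\alpha-2)}=\infty$ for a suitable estimator, and that no estimator can go further.

The familiar criteria break down much earlier. For nonexplosive models with variances of order $t^{-\gamma}$, $0<\gamma<1-2/\alpha$, we give necessary and sufficient conditions on a nondecreasing nonrandom penalty. BIC turns out to tolerate exactly half the decay exponent that the best estimator tolerates.

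Several ideas are borrowed. Hiding a change of mean in a rare large value goes back to Bahadur and Savage (1956); for its quantitative use with $\alpha\le2$ see Devroye, Lerasle, Lugosi and Oliveira (2016). The compactness argument behind our estimator is in the spirit of Dembo and Peres (1994). The transfer of excitation from errors to regressors by filtering is taken from Lai and Wei (1986), and the quadratic form recursion from Lai and Wei (1982). Sufficient conditions for identification with a diminishing excitation are familiar in adaptive control; see Chen and Guo (1991).

Section 2 deals with arbitrary estimators and Section 3 with information criteria. Section 4 describes the scope of the results. The proofs are in the Appendix.

## 2. Arbitrary estimators

Let $B$ be the lag operator and let

$$\phi(B)y_t=u_t,\quad t\ge1,\qquad\phi(z)=1-\beta_1z-\dots-\beta_{p_0}z^{p_0},\tag{2.1}$$

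where $\phi$ has degree $p_0\le P$ and $P\ge1$ is known. We put $\beta=(\beta_1,\dots,\beta_{p_0},0,\dots,0)'\in\mathbb R^P$. The starting values are $\mathcal F_0$-measurable, and $(u_t)$ is a martingale difference sequence for the filtration $(\mathcal F_t)$. An estimator is a sequence of measurable functions of $y_1,\dots,y_T$. The only further assumption in the first two theorems is that, for a given $\alpha>1$,

$$\sup_tE(|u_t|^\alpha\mid\mathcal F_{t-1})<\infty\quad\text{a.s.}\tag{2.2}$$

Throughout, $q=\alpha/(\alpha-1)$ and $g(x)=\operatorname{sign}(x)|x|^{q-1}$.

Our estimator checks whether the residuals of a candidate model are orthogonal to instruments built from the *divisors* of its characteristic polynomial. Fix $\theta$ with $1/\min(\alpha,2)<\theta<1$. For $b\in\mathbb R^P$ write

$$\phi_b(z)=1-\sum_{j=1}^Pb_jz^j=\prod_{i=1}^P(1-\rho_iz).$$

For $I\subseteq\{1,\dots,P\}$ let $\chi_{b,I}$ be the polynomial whose coefficients are the real parts of those of $\prod_{i\in I}(1-\rho_iz)$. Identify $r\in\mathbb R^P$ with $r(z)=\sum_{j=1}^Pr_jz^j$. With residuals $e_t=\phi_b(B)y_t$ and instruments $w_t=r(B)\chi_{b,I}(B)y_t$, define

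$$R_n(b,I,r)=\frac{\big|\sum_{2P<t\le n}g(w_t)e_t\big|}{\big(1+\sum_{2P<t\le n}(|w_t|^q+|e_t|^q)\big)^\theta},$$

$$H_T(b)=|b|+\sum_I\int_{|r|\le1}\max_{n\le T}R_n(b,I,r)\,dr .$$

The function $H_T$ does not depend on the numbering of the $\rho_i$. It is continuous, since the unordered roots depend continuously on $b$. Let $h_T(p)$ be its minimum over the $b$ with $b_j=0$ for $j>p$. Let $\tilde p_T$ be the smallest minimizer of $h_T(p)+p$ over $0\le p\le P$, and let $\tilde\beta_T$ be any minimizer of $H_T$.

**THEOREM 2.1.** *Assume* (2.1) *and* (2.2), *with no restriction on the zeros of $\phi$. Almost surely on the event*

$$\sum_{t\ge1}|u_t|^q=\infty\tag{2.3}$$

*we have $\tilde p_T=p_0$ for all large $T$, and $\tilde\beta_T\to\beta$.*

The series may diverge arbitrarily slowly. The converse applies to every individual process. Write $\phi=\phi_s\phi_n$, where both factors have constant term 1, $\phi_s$ has its zeros in $|z|>1$, and $\phi_n$ has its zeros in $|z|\le1$.

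**THEOREM 2.2.** *Assume* (2.1) *and* (2.2), *and let $\mathcal E$ be the event that* (2.3) *fails. Let $\psi$ be any real polynomial with $\psi(0)=1$ that is divisible by $\phi_n$, and let $\varepsilon>0$. On an extension of the probability space there is a process with $\psi(B)y_t^*=u_t^*$, $t\ge1$, whose errors are martingale differences satisfying* (2.2) *with a nonrandom bound, such that*

$$\Pr\big(\mathcal E\cap\{y_t^*\ne y_t\text{ for some }t\ge1\}\big)\le\varepsilon .$$

**REMARK 1.** The choice $\psi(z)=(1-z/2)\phi(z)$ always qualifies and raises the order by one. If $\phi$ is stable, every $\psi$ with $\psi(0)=1$ qualifies. When $\deg\psi\ne p_0$, an estimator that is eventually right for $y$ on $\mathcal E$ is eventually wrong for $y^*$ with probability at least $\Pr(\mathcal E)-\varepsilon$.

In particular, no estimator satisfies Theorem 2.1 with an exponent $q'\in(0,q)$ in (2.3). To see this, take $y_t=u_t=\pm t^{-1/q'}$ with independent fair signs, and $\psi(z)=1-z/2$. Where $y^*=y$ we have $|u_t^*|\ge|u_t|/3$ for large $t$. Hence both $\sum|u_t|^{q'}$ and $\sum|u_t^*|^{q'}$ diverge there, although the orders differ.

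For $\alpha>2$ the result can be expressed through $\sigma_t^2=E(u_t^2\mid\mathcal F_{t-1})$.

**COROLLARY 2.3.** *Let $\alpha>2$.*

(a) *Under* (2.1) *and* (2.2), *the conclusions of Theorem* 2.1 *hold almost surely on the event $\sum\sigma_t^{2\alpha/(\alpha-2)}=\infty$. This event contains the event*

$$\limsup_{T\to\infty}T^{-2/\alpha}\sum_{t\le T}\sigma_t^2>0 .$$

(b) *Let $v_t\ge0$ be numbers with $\sum v_t^{\alpha/(\alpha-2)}<\infty$. No estimator of $p_0$ is even weakly consistent for all stable models* (2.1) *that satisfy* (2.2) *and $\sigma_t^2=v_t$ for all $t$.*

## 3. Information criteria

Let $\mathrm{RSS}(p)$ be the residual sum of squares from the least squares regression of $y_t$ on $y_{t-1},\dots,y_{t-p}$ over $P<t\le T$. Put $\hat\sigma_T^2(p)=\mathrm{RSS}(p)/(T-P)$. The estimators $\hat p_T(1)$ and $\hat p_T(2)$ of Pötscher (1989) minimize, over $0\le p\le P$,

$$\log\hat\sigma_T^2(p)+pC(T)/T\qquad\text{and}\qquad\hat\sigma_T^2(p)+pC(T)/T,$$

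respectively. BIC is the first criterion with $C(T)=\log T$.

We say that the variances decay like $t^{-\gamma}$ if

$$\sup_tt^\gamma\sigma_t^2<\infty\quad\text{and}\quad\liminf_{T\to\infty}T^{\gamma-1}\sum_{t\le T}\sigma_t^2>0\quad\text{a.s.}\tag{3.1}$$

Let $\mathcal N(\alpha,\gamma)$ be the class of processes (2.1) that satisfy (2.2) and (3.1) and for which $\phi$ has no zero in $|z|<1$. The value $\gamma=0$ corresponds to the assumptions of Pötscher's Theorem 3.1.

**THEOREM 3.1.** *Let $\alpha>2$, $\gamma_0=1/2-1/\alpha$ and $0<\gamma<2\gamma_0$. Let $C(T)\ge1$ be nonrandom and nondecreasing. Then $\hat p_T(1)$ is strongly consistent throughout $\mathcal N(\alpha,\gamma)$ if and only if $C(T)/T\to0$ and the applicable condition below holds.*

| Case | Range of $\gamma$ | Condition |
|---|---|---|
| (i) | $\gamma<\gamma_0$ | $C(T)/\log\log T\to\infty$ |
| (ii) | $\gamma=\gamma_0$ | $\sum_TT^{-1}C(T)^{-\alpha/2}<\infty$ |
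| (iii) | $\gamma_0<\gamma\le1/2$ | $\sum_TT^{-1}C(T)^{-1}<\infty$ |
| (iv) | $\gamma>1/2$ | $C(T)/T^{2\gamma-1}\to\infty$ |

*The conditions are already necessary for stable models with $p_0\le1$ and independent symmetric errors.*

Case (iv) occurs only if $\alpha>4$.

**COROLLARY 3.2.** *Let $\alpha>2$ and $\gamma>0$.*

(a) *An estimator that is strongly consistent throughout $\mathcal N(\alpha,\gamma)$ exists if and only if $\gamma\le1-2/\alpha$. The same is true if explosive roots are admitted.*

(b) *BIC is strongly consistent throughout $\mathcal N(\alpha,\gamma)$ if and only if $\gamma\le1/2-1/\alpha$.*

**REMARK 1.** The transition at $\gamma_0$ is caused by pairs of adjacent large errors. Below $\gamma_0$ the moment condition makes such pairs harmless, and the iterated logarithm of Hannan and Quinn (1979) governs the penalty. Above $\gamma_0$ a single pair can outweigh the BIC penalty, and this can happen infinitely often.

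**REMARK 2.** The proof shows that, under the conditions of Theorem 3.1, the second criterion is strongly consistent with penalty $T^{-\gamma}C(T)$. The choice $C(T)=2T^\gamma$ meets these conditions in all four cases. Thus $\hat p_T(2)$ with the *constant* penalty 2 is strongly consistent on $\mathcal N(\alpha,\gamma)$ for every $0<\gamma<1-2/\alpha$.

No nonrandom penalty, however, gives either criterion the full range of Theorem 2.1.

**PROPOSITION 3.3.** *Let the $u_t$ be independent $N(0,t^{-2a})$, where $1/2<a<1$. The estimator $\tilde p_T$ with $\alpha=1/(1-a)$ is strongly consistent for every $\phi$. On the other hand, no nonrandom $C(T)\ge0$ makes $\hat p_T(1)$ or $\hat p_T(2)$ weakly consistent for both $\phi=1$ and $\phi=1-z/2$.*

## 4. Complementary remarks

The estimator $\tilde p_T$ serves to locate the limit of what is possible. It uses the value of $\alpha$, it requires a global minimization, and we claim no rate for it. Its proof never separates stable, unit and explosive components. Their place is taken by the greatest common divisor of the true and the candidate polynomial, which is why no relation between the extreme eigenvalues of the design is needed.

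The lower bounds refer to the classes defined by (2.2) and (3.1). Proposition 3.3 shows that more is possible in narrower classes, such as Gaussian errors. Explosive roots are covered by Section 2, but we have not determined the exact penalties for them.

## APPENDIX

We use the following standard facts about martingale differences $\xi_t$, with $V_T=\sum_{t\le T}E(\xi_t^2\mid\mathcal F_{t-1})$. See Hall and Heyde (1980, Chapter 2) and Freedman (1975).

* *Chow's theorem.* If $1\le\nu\le2$, $a_t\uparrow\infty$ and $\sum a_t^{-\nu}E(|\xi_t|^\nu\mid\mathcal F_{t-1})<\infty$ a.s., then $\sum_{t\le T}\xi_t=o(a_T)$ a.s.
* *Burkholder's inequalities.* The quantity $E\max_{n\le T}|\sum_{t\le n}\xi_t|^\nu$ is at most $K_\nu\sum_{t\le T}E|\xi_t|^\nu$ if $1<\nu\le2$, and at most $K_\nu(EV_T^{\nu/2}+\sum_{t\le T}E|\xi_t|^\nu)$ if $\nu>2$.
* *Freedman's inequality.* If $|\xi_t|\le a$ for $t\le T$, then $\Pr(\max_{n\le T}|\sum_{t\le n}\xi_t|\ge x,\ V_T\le v)\le2\exp\{-x^2/(2v+2ax)\}$.

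We also use Lévy's conditional Borel–Cantelli lemma: for adapted variables with values in $[0,1]$, their sum and the sum of their conditional means a.s. converge or diverge together.

For a polynomial $c$, $|c|$ and $|c|_1$ are the Euclidean and $\ell^1$ norms of its coefficients. The letters $K$ and $\kappa$ denote positive finite constants. They may change from line to line, and in pathwise statements they may depend on the sample point.

**LEMMA A.1.** *Let $E(|u_t|^\alpha\mid\mathcal F_{t-1})\le\Gamma$ for all $t$, with $\Gamma$ nonrandom, and let $w_t$ be $\mathcal F_{t-1}$-measurable. Then*

$$E\sup_n\frac{|\sum_{t\le n}g(w_t)u_t|}{\big(1+\sum_{t\le n}(|w_t|^q+|u_t|^q)\big)^\theta}\le K(\alpha,\theta,\Gamma).$$

**Proof.** Put $\nu=\min(\alpha,2)$, $\xi_t=g(w_t)u_t$, $\xi_t'=\xi_t1\{|\xi_t|\le1\}$ and $\xi_t''=\xi_t-\xi_t'$. Let

$$a_t=E(\xi_t'^2\mid\mathcal F_{t-1}),\qquad D_n=1+\sum_{t\le n}(|w_t|^q+a_t).$$

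The sequence $D_n$ is predictable. Since $|g(w)|^\alpha=|w|^q$, we have $E(|\xi_t''|^\nu\mid\mathcal F_{t-1})\le\Gamma|w_t|^q$.

Split $N_n=\sum_{t\le n}\xi_t/D_t^\theta$ into the two martingales formed from the conditionally centered $\xi_t'$ and $\xi_t''$. For $\lambda>1$ we have $\sum(D_t-D_{t-1})/D_t^\lambda\le1/(\lambda-1)$. Hence the first martingale is bounded in $L^2$ and the second in $L^\nu$, and Burkholder's inequality gives $E\sup|N_n|^\nu\le K$. By partial summation,

$$\Big|\sum_{t\le n}\xi_t\Big|\le2D_n^\theta\sup_k|N_k| .$$

Because $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t\le n}(a_t/2-\xi_t'^2)$ is a supermartingale. Therefore $\zeta=\sup_{n\ge0}\sum_{t\le n}(a_t/2-\xi_t'^2)$ satisfies $\Pr(\zeta>x)\le e^{-x}$. Also $\xi_t'^2\le|\xi_t|\le|w_t|^q+|u_t|^q$, so

$$D_n\le(3+2\zeta)\Big(1+\sum_{t\le n}(|w_t|^q+|u_t|^q)\Big).$$

Hölder's inequality completes the proof. □

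The next lemma is deterministic. Put $H_\infty=\sup_TH_T$.

**LEMMA A.2.** *Let $(y_t)$ be a real sequence of at most exponential growth, and suppose that $\sum_{t>P}|\phi_\beta(B)y_t|^q=\infty$ and $H_\infty(\beta)<\infty$. Then $H_\infty(b)=\infty$ for every $b\ne\beta$.*

**Proof.** Suppose that $b\ne\beta$ and $H_\infty(b)<\infty$. Let $\chi$ be the greatest common divisor of $\phi_\beta$ and $\phi_b$, normalized by $\chi(0)=1$. It is real, so it occurs both among the $\chi_{\beta,I}$ and among the $\chi_{b,I}$. Write

$$\phi_\beta=a_0\chi,\qquad\phi_b=a_1\chi,\qquad x_t=\chi(B)y_t,\qquad S_n=\sum_{P<t\le n}|x_t|^q .$$

For $\deg c\le P$ put $\|c\|_n^q=\sum_{2P<t\le n}|c(B)x_t|^q$. Then $\|c\|_n\le|c|_1S_n^{1/q}$. Taking $c=a_0$ shows that $S_n\to\infty$.

We claim that for every $r\in\mathbb R^P$,

$$\sum_{2P<t\le n}g\big(r(B)x_t\big)\,a_i(B)x_t=o(S_n),\qquad i=0,1.\tag{A.1}$$

By monotone convergence, finiteness of $H_\infty(\beta)$ and $H_\infty(b)$ makes both sums $O(S_n^\theta)$ for almost every $r$ in the unit ball. For each $\varepsilon>0$ there is a $K_\varepsilon$ with

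$$|g(x+h)-g(x)|\le\varepsilon|x|^{q-1}+K_\varepsilon|h|^{q-1}.$$

By Hölder's inequality, the sums in (A.1) divided by $S_n$ are therefore equicontinuous in $r$ on the ball. This gives (A.1) on the whole ball, and homogeneity gives it for all $r$.

The polynomial $a_1-a_0$ is nonzero and has no constant term. Use it as $r$ in (A.1) and subtract the two relations. This yields $\|a_1-a_0\|_n^q=o(S_n)$. Write $a_1-a_0$ as a nonzero multiple of $z^k\delta(z)$, with $\delta(0)=1$. Then $\|\delta\|_n^q=o(S_{n+k})$.

Since $S_n$ grows at most exponentially, $S_{n+k}/S_n$ is bounded along a subsequence. We restrict $n$ to it, so that $\|\delta\|_n^q=o(S_n)$.

The polynomials $r_i=a_i-\delta$ have no constant term. By (A.1) and Hölder's inequality,

$$\|r_i\|_n^q=\sum_{2P<t\le n}g\big(r_i(B)x_t\big)\big(a_i(B)x_t-\delta(B)x_t\big)=o(S_n).$$

Hence $\|a_i\|_n^q=o(S_n)$ for $i=0,1$. But $a_0$ and $a_1$ are coprime, so $c_0a_0+c_1a_1=1$ for some polynomials $c_0,c_1$. It follows that

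$$S_n^{1/q}\le|c_0|_1\|a_0\|_n+|c_1|_1\|a_1\|_n+O(1)=o(S_n^{1/q}),$$

a contradiction. □

**Proof of Theorem 2.1.** Replace $u_t$ by 0 from the first $t$ with $E(|u_t|^\alpha\mid\mathcal F_{t-1})>\Gamma$ onward. Apply Lemma A.1 to the resulting sequence, with the sums starting at $2P+1$, and integrate over $r$. This shows that $H_\infty(\beta)<\infty$ a.s. on the event that no replacement occurs. Letting $\Gamma\to\infty$ gives $H_\infty(\beta)<\infty$ a.s.

By Lévy's lemma $|u_t|\le t$ for all large $t$, so $y_t$ grows at most exponentially. By Lemma A.2, a.s. on the event (2.3), $H_\infty$ is finite only at $\beta$.

For finite $h$, the sets $\{b:H_T(b)\le h\}$ are compact and decrease to $\{b:H_\infty(b)\le h\}$. Consequently the minimum of $H_T$ over any subspace converges to the infimum of $H_\infty$ over that subspace. Thus $h_T(p)\to\infty$ for $p<p_0$, and $h_T(p)\to H_\infty(\beta)$ for $p\ge p_0$. This gives $\tilde p_T=p_0$ for large $T$. Finally, $\tilde\beta_T$ lies in the sets $\{H_T\le H_\infty(\beta)\}$, which decrease to $\{\beta\}$. □

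**Proof of Theorem 2.2.** We may assume $\varepsilon\le1$. Extend the starting values of $y$ backward by zeros, and give $y^*$ the same starting values. The variable $\Delta_t=(\psi-\phi)(B)y_t$ is $\mathcal F_{t-1}$-measurable. It is a finite filter of $x_t=\phi_n(B)y_t$, which solves the stable equation $\phi_s(B)x_t=u_t$. Hence $\sum|\Delta_t|^q<\infty$ on $\mathcal E$.

Let $\tau_0$ be the first $t$ at which $\sum_{s\le t}|\Delta_s|^q>L$ or $E(|u_t|^\alpha\mid\mathcal F_{t-1})>L$. Choose $L$ so that $\Pr(\mathcal E,\ \tau_0<\infty)\le\varepsilon/2$. Put $\pi_t=\varepsilon|\Delta_t|^q/(2L)$, so that $\sum_{t<\tau_0}\pi_t\le\varepsilon/2$.

Take i.i.d. variables $\eta_t$, uniform on $(0,1)$ and independent of everything else, and enlarge $\mathcal F_t$ by $\eta_1,\dots,\eta_t$. Let $\tau_1$ be the first $t$ with $\eta_t<\pi_t$. Define

$$u_t^*=\begin{cases}u_t+\Delta_t,&t<\min(\tau_0,\tau_1),\\-\Delta_t(1-\pi_t)/\pi_t,&t=\tau_1<\tau_0,\\0,&\text{otherwise.}\end{cases}$$

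The event $\{t<\tau_0,\ t\le\tau_1\}$ is known at time $t-1$, and $u_t^*=0$ outside it. On this event the conditional mean of $u_t^*$ is $(1-\pi_t)\Delta_t-(1-\pi_t)\Delta_t=0$. The first line of the definition contributes at most $2^\alpha(L+L^{\alpha/q})$ to the conditional $\alpha$th moment. The second line arises only if $\Delta_t\ne0$. Since $q(\alpha-1)=\alpha$, it contributes at most

$$|\Delta_t|^\alpha\pi_t^{1-\alpha}=(2L/\varepsilon)^{\alpha-1}.$$

If $\tau_0=\tau_1=\infty$, then $u_t^*=\psi(B)y_t$ for all $t\ge1$, and so $y^*=y$. Finally, $\Pr(\tau_0=\infty,\ \tau_1<\infty)\le\varepsilon/2$. □

**Proof of Corollary 2.3.** (a) Let $\Gamma$ be the supremum in (2.2), and put $m_t=E(\min(u_t^2,1)\mid\mathcal F_{t-1})$. Splitting at $|u_t|=1$ and using Hölder's inequality gives

$$\sigma_t^2\le m_t+\Gamma^{2/\alpha}m_t^{1-2/\alpha}\le(1+\Gamma^{2/\alpha})m_t^{1-2/\alpha}.$$

So $\sum m_t=\infty$ on the stated event. Lévy's lemma and the inequality $\min(u^2,1)\le|u|^q$ now give (2.3). If instead $\sum\sigma_t^{2\alpha/(\alpha-2)}<\infty$, Hölder's inequality applied to a tail of the sequence gives $\sum_{t\le T}\sigma_t^2=o(T^{2/\alpha})$.

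(b) Put $\pi_t=\kappa v_t^{\alpha/(\alpha-2)}$, with $\kappa$ chosen so that $\sum\pi_t\le1/2$. Let the $u_t$ be independent and symmetric, with $u_t^2=v_t/\pi_t$ with probability $\pi_t$ and $u_t=0$ otherwise. Then $Eu_t^2=v_t$ and $E|u_t|^\alpha\le\kappa^{1-\alpha/2}$. With zero starting values the data vanish identically with probability at least $1/2$, whatever $\phi$ is. □

**Proof of Theorem 3.1: sufficiency.** Put

$$s_T=T^{1-\gamma},\qquad\mu=\max(1/2-\gamma,0),\qquad\ell_T=T^{1/2-\gamma}C(T)^{1/2}.$$

In all four cases $\ell_T/T^\mu\to\infty$. Steps 1–4 do not use the conditions on $C$.

Set $y_t=0$ for $t\le0$, and redefine $u_t=\phi(B)y_t$ for $t\le P$. This changes neither the estimators nor the errors with $t>P$, and it makes filter identities valid for all integers $t$. Norms and inner products of sequences refer to $P<t\le T$. Let $Z$ be the matrix with rows $Y_t'=(y_{t-1},\dots,y_{t-P})$ for these $t$. Let $Q_T$ be the squared norm of the projection of $u$ on the column space of $Z$.

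In moment calculations we may assume that $\max_{t\le P}|u_t|$ and the suprema in (2.2) and (3.1) have a nonrandom bound. To arrange this, replace the errors by 0 from the first violation of a bound $\Gamma$ onward, and afterward let $\Gamma\to\infty$. The lower bound in (3.1) is used only pathwise.

*Step 1: lagged errors.* Let $M_j(T)=\sum_{t\le T}u_tu_{t-j}$ and $M_j^*(T)=\max_{n\le T}|M_j(n)|$. Chow's theorem gives

$$M_0(T)=\sum_{t\le T}\sigma_t^2+o(s_T)\asymp s_T.\tag{A.2}$$

For $\alpha\le4$, use $\nu=\alpha/2$ and $(1-\gamma)\alpha/2>1$. For $\alpha>4$, use $\nu=2$, the Hölder bound $E(u_t^4\mid\mathcal F_{t-1})\le Kt^{-\gamma(\alpha-4)/(\alpha-2)}$, and $2-\gamma\alpha/(\alpha-2)>1$.

Uniformly in $j\ge1$,

$$EM_j^*(T)^2\le K\sum_{t\le T}t^{-2\gamma}\le KT^{2\mu}\log(2T).$$

Fix $\varepsilon$ with $0<2\varepsilon<1-\gamma-\mu$, and let $m=\lceil T^{1-\gamma-\mu-2\varepsilon}\rceil$. Markov's inequality along $T=2^k$, the Borel–Cantelli lemma and monotonicity give

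$$\sum_{1\le j\le Pm}M_j^*(T)=O(mT^{\mu+\varepsilon})=o(s_T)\quad\text{a.s.}$$

Hence, for large $T$ and all polynomials $c$ of degree at most $Pm$,

$$\sum_{t\le T}(c(B)u_t)^2\ge|c|^2\Big(M_0(T-Pm)-2\sum_{1\le j\le Pm}M_j^*(T)\Big)\ge\kappa s_T|c|^2.\tag{A.3}$$

*Step 2: the design.* For $r\in\mathbb R^P$ we have $\phi(B)r(B)y_t=r(B)u_t$. By (A.3),

$$|\phi|_1^2\sum_{t\le T}(r(B)y_t)^2\ge\kappa s_T|r|^2 .$$

Omitting the terms with $t\le P$ costs $O(|r|^2)$. Therefore, for large $T$,

$$\lambda_{\min}(Z'Z)\ge\kappa s_T.\tag{A.4}$$

Write $\phi_n(z)=\prod_{i\le d}(1-\rho_iz)$, where now $|\rho_i|=1$. Put $x=\phi_n(B)y$ and $f=\phi_s(B)y$. Let $U$ be the span of $Bf,\dots,B^df$, and let $\Pi$ be the projection on $U$. If $d=0$, then $\Pi=0$ and the assertions about $U$ are void.

Take $w=r(B)f$ with $r(0)=0$ and $\deg r\le d$, and expand $r/\phi_n=\sum_{j\ge1}c_jz^j$. By partial fractions,

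$$c_j=\sum_{\rho,k}a_{\rho k}\,j^k\rho^j,$$

where $\rho$ runs through the distinct $\rho_i$, $k$ is less than the multiplicity of $\rho$, and $r\mapsto(a_{\rho k})$ is linear and injective. The Gram matrix of the vectors $((j/m)^k\rho^j)_{1\le j<m}$, divided by $m$, converges to a block diagonal matrix of Hilbert matrices. The limit is positive definite, so $\sum_{j<m}c_j^2\ge\kappa m|r|^2$ for large $m$.

The polynomial $\chi_m(z)=\prod_{i\le d}(1-\rho_i^mz^m)$ is real, is divisible by $\phi_n$, and has $|\chi_m|_1\le2^d$. We have $\chi_m(B)w=(r\chi_m/\phi_n)(B)u$. The polynomial on the right has degree at most $Pm$, and its coefficients of orders $1,\dots,m-1$ are the $c_j$. By (A.3), again omitting $t\le P$,

$$\|w\|^2\ge\kappa ms_T|r|^2\quad\text{for large }T.\tag{A.5}$$

*Step 3: the projected errors.* We show that

$$Q_T=O(T^{-2\eta})\quad\text{a.s.}\tag{A.6}$$

for some $\eta>0$ depending only on $\gamma$ and $P$.

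Since $u_t=O(t)$ and the model is nonexplosive, $y_t=O(t^{P+1})$. Let $G_T=I+Z'Z$ and $\lambda_t=Y_t'G_t^{-1}Y_t$. Then $\sum_{P<t\le T}\lambda_t\le\log\det G_T=O(\log T)$. Summation over dyadic blocks gives

$$\sum_{t>n}\lambda_t\sigma_t^2=O(n^{-\gamma}\log n).$$

For $T\ge n\ge P$ put $S_{n,T}=\sum_{n<t\le T}Y_tu_t$ and $W_{n,T}=S_{n,T}'G_T^{-1}S_{n,T}$. Then

$$E(W_{n,T}\mid\mathcal F_{T-1})\le W_{n,T-1}+\lambda_T\sigma_T^2 .$$

The process $W_{n,T}+n^{-2\gamma/3}-\sum_{n<t\le T}\lambda_t\sigma_t^2$, stopped just before the predictable sum exceeds $n^{-2\gamma/3}$, is thus a nonnegative supermartingale. It follows that

$$\Pr\Big(\sup_TW_{n,T}>n^{-\gamma/3},\ \sum_{t>n}\lambda_t\sigma_t^2\le n^{-2\gamma/3}\Big)\le n^{-\gamma/3}.$$

Hence a.s. $\sup_TW_{n,T}\le n^{-\gamma/3}$ for all large $n$ of the form $2^k$.

Given $T$, choose such an $n$ of order $T^{(1-\gamma)/(4P+12)}$. Then $|S_{P,n}|^2=O(n^{2P+6})=O(s_T^{1/2})$. By (A.4), $(Z'Z)^{-1}\le2G_T^{-1}$ for large $T$, and so

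$$Q_T\le4W_{n,T}+K|S_{P,n}|^2/s_T .$$

This proves (A.6). From now on we take $\varepsilon<\eta$.

*Step 4: removing the unit roots.* Let $w=r(B)f$ be as in Step 2, with $|r|=1$. For $j\ge1$ we can write

$$r=\phi_n\sum_{i=1}^jc_iz^i+z^jr_j,\qquad r_j(0)=0,\quad\deg r_j\le d .$$

Consequently

$$w_{t+j}=\sum_{i=1}^jc_iu_{t+j-i}+r_j(B)f_t,\qquad\sum_{i\le j}|c_i|\le Kj^d.\tag{A.7}$$

Consider $\langle B^ju,w\rangle=\sum_{P-j<t\le T-j}u_tw_{t+j}$. The terms with $t\le P$ contribute $O(j^{P+1})$. In the remaining terms insert (A.7). Its first part contributes at most $Kj^dM_0(T)$. Its second part is a linear combination of the components of $Y_t$, and therefore contributes at most

$$Q_{T-j}^{1/2}\Big(\sum_{P<t\le T-j}(r_j(B)f_t)^2\Big)^{1/2}\le\sup_nQ_n^{1/2}\,\big(\|w\|+Kj^dM_0(T)^{1/2}\big).$$

Thus $|\langle B^ju,w\rangle|\le Kj^{P+1}(s_T+\|w\|)$, uniformly in $j$, $T$ and $r$. Dividing by $\|w\|$ and using (A.5), we get

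$$\|\Pi B^ju\|\le Kj^{P+1}T^{\mu/2+\varepsilon}.$$

Since $x=\phi_s(B)^{-1}u$ is a filter with geometrically decreasing weights, $\|\Pi B^jx\|=O(T^{\mu/2+\varepsilon})$ for $1\le j\le P$. Together with $\|\Pi u\|^2\le Q_T$ and (A.6), this gives

$$\langle\Pi B^jx,\Pi u\rangle=o(T^\mu).$$

Because $\phi_s$ and $\phi_n$ are coprime, the sequences $Bx,\dots,B^{P-d}x,Bf,\dots,B^df$ arise from the columns of $Z$ by a fixed invertible transformation. By (A.4), the Gram matrix of the $(I-\Pi)B^jx$, $1\le j\le P-d$, has all its eigenvalues at least $\kappa s_T$. Moreover $U$ lies in the span of the first $p_0$ lags of $y$. Therefore

$$\mathrm{RSS}(p_0)-\mathrm{RSS}(P)\le Q_T-\|\Pi u\|^2\le\frac K{s_T}\Big(\sum_{j=1}^P\langle B^jx,u\rangle^2+T^{2\mu}\Big).\tag{A.8}$$

*Step 5: the scores.* Fix $1\le j\le P$, and put $\xi_t=x_{t-j}u_t$ and $N_T=\sum_{P<t\le T}\xi_t$. We show that $N_T=o(\ell_T)$ a.s.

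Minkowski's inequality for the filter defining $x$ gives $E\xi_t^2\le Kt^{-2\gamma}$ and $E|\xi_t|^\alpha\le K$. In case (iv), $N_T$ therefore converges, while $\ell_T\to\infty$. In case (iii), $\ell_t\uparrow\infty$ and $\sum E\xi_t^2/\ell_t^2\le K\sum1/(tC(t))<\infty$, so Chow's theorem applies.

In cases (i) and (ii) we have $\gamma<1/2$. By (A.2), $\sum_{t\le T}x_t^2=O(s_T)$. Dyadic summation then gives

$$V_T=\sum_{P<t\le T}\sigma_t^2x_{t-j}^2=O(T^{1-2\gamma}).$$

By a further predictable stopping we may assume that $V_T\le\Gamma T^{1-2\gamma}$, with $\Gamma$ nonrandom.

In case (ii), $\alpha(1/2-\gamma)=1$, and Burkholder's inequality gives $E\max_{n\le T}|N_n|^\alpha\le KT$. For each $\delta>0$,

$$\Pr\Big(\max_{n\le2^{k+1}}|N_n|>\delta\ell_{2^k}\Big)\le K\delta^{-\alpha}C(2^k)^{-\alpha/2}.$$

This is summable by Cauchy condensation.

In case (i), choose $\lambda$ with $1/\alpha<\lambda<1/2-\gamma$. Split $\xi_t$ at $|\xi_t|=t^\lambda$ and center both parts conditionally. The large parts sum to $o(T^\lambda)$, by Chow's theorem with $\nu=1$, because

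$$\sum t^{-\lambda}E\big(|\xi_t|1\{|\xi_t|>t^\lambda\}\big)\le K\sum t^{-\alpha\lambda}<\infty .$$

To the small parts apply Freedman's inequality with $a=2T^\lambda$, $v=\Gamma T^{1-2\gamma}$ and level $3(v\log\log T)^{1/2}$. The resulting bound is $O((\log T)^{-2})$, which is summable along $T=2^k$. Hence $N_T=O(T^{1/2-\gamma}(\log\log T)^{1/2})=o(\ell_T)$.

*Step 6: conclusion.* For $p\ge p_0$, (A.2) and (A.6) give $\mathrm{RSS}(p)=M_0(T)-O(1)\asymp s_T$. By (A.8) and Step 5,

$$\mathrm{RSS}(p_0)-\mathrm{RSS}(p)=o(\ell_T^2/s_T)=o(T^{-\gamma}C(T)).$$

Thus $T\log(\mathrm{RSS}(p_0)/\mathrm{RSS}(p))=o(C(T))$, and every $p>p_0$ is eventually rejected.

The least squares estimator $\hat\beta$ of order $P$ satisfies $|\hat\beta-\beta|^2\le Q_T/\lambda_{\min}(Z'Z)\to0$. For $p<p_0$ and large $T$,

$$\mathrm{RSS}(p)-\mathrm{RSS}(p_0)\ge\lambda_{\min}(Z'Z)\hat\beta_{p_0}^2-Q_T\ge\kappa s_T .$$

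Since $C(T)=o(T)$, these orders are eventually rejected as well. The last two displays also prove Remark 2 of Section 3. □

**Proof of Theorem 3.1: necessity.** Let $\epsilon_t$ be independent fair signs.

Suppose first that $\limsup C(T)/T>0$. Take $u_t=t^{-\gamma/2}\epsilon_t$, $y_0=0$ and $\phi(z)=1-\beta_1z$, with $0<\beta_1<1$. Then $\mathrm{RSS}(0)\le M_0(T)/(1-\beta_1)^2$, while $\mathrm{RSS}(1)=M_0(T)-O(1)$ by (A.6). If $\beta_1$ is small enough, order 0 is preferred to order 1 infinitely often.

In the remaining examples $y_t=u_t$. Put $A_T=\sum_{P<t\le T}u_tu_{t-1}$. Then

$$T\log\frac{\mathrm{RSS}(0)}{\mathrm{RSS}(1)}\ge F_T:=\frac{TA_T^2}{M_0(T)^2},$$

so $\hat p_T(1)\ne0$ whenever $F_T>C(T)$.

*Case* (i). Suppose that $C(T_k)\le\Lambda\log\log T_k$ along a sequence $T_k\to\infty$. For an integer $L\ge3$, let $u_t=t^{-\gamma/2}\epsilon_t$ if $t\equiv0$ or $1\pmod L$, and $u_t=0$ otherwise. Then (2.2) and (3.1) hold, and $M_0(T)\sim2s_T/(L(1-\gamma))$.

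For large $n=2^i$, the increments $A_{2n}-A_n$ are independent. Each is a sum of about $n/L$ independent symmetric terms of comparable size, and has variance at least $\kappa n^{1-2\gamma}/L$. Here and below $\kappa$ depends only on $\gamma$.

Consider the $n=2^i$ in $[T_k^{1/2},T_k/2]$. Their number is of order $\log T_k$. By the Berry–Esseen theorem, for large $k$ each of these increments exceeds $(\log\log T_k)^{1/2}$ standard deviations with probability at least $(\log T_k)^{-2/3}$. So with probability tending to one, some increment does. Then $F_T\ge\kappa L\log\log T_k$ for $T=n$ or $T=2n$. Choose $L>\Lambda/\kappa$. Since $C$ is nondecreasing, $F_T>C(T)$ infinitely often a.s.

*Cases* (ii) *and* (iii). Suppose that the stated series diverges. Note that $\ell_t\ge1$. For $\Lambda\ge1$ put

$$J_k^2=\Lambda\ell_{2k},\qquad\pi_k=\tfrac12\min\{(2k)^{-\gamma}J_k^{-2},\,J_k^{-\alpha}\}.$$

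Let the $u_t$ be independent and symmetric. For $t\in\{2k-1,2k\}$, let $|u_t|=J_k$ with probability $\pi_k$, and $|u_t|=t^{-\gamma/2}$ otherwise. Then $t^{-\gamma}/2\le Eu_t^2\le2t^{-\gamma}$ and $E|u_t|^\alpha\le2$.

With $t=2k$, $\pi_k^2$ is at least a constant multiple of

$$\min\big\{t^{-1}C(t)^{-1},\ t^{-\alpha(1/2-\gamma)}C(t)^{-\alpha/2}\big\}.$$

In case (ii) this minimum is $t^{-1}C(t)^{-\alpha/2}$. In case (iii) we have $\alpha(1/2-\gamma)<1$. The minimum is then $t^{-1}C(t)^{-1}$ unless $C(t)$ exceeds a fixed positive power of $t$, and such $t$ contribute a finite amount to $\sum t^{-1}C(t)^{-1}$. By monotonicity the stated series also diverges over even $t$. Thus $\sum\pi_k^2=\infty$ in both cases.

By the Borel–Cantelli lemma, a.s. $|A_{2k}-A_{2k-1}|=J_k^2$ for infinitely many $k$. For such $k$ we have $|A_T|\ge\Lambda\ell_{2k}/2$ at $T=2k-1$ or $T=2k$. By (A.2), $M_0(T)\le3s_T/(1-\gamma)$ for large $T$. Hence, infinitely often,

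$$F_T\ge(1-\gamma)^2\Lambda^2C(T)/36 .$$

It remains to take $\Lambda>6/(1-\gamma)$.

*Case* (iv). Suppose that $\liminf C(T)/T^{2\gamma-1}<\infty$. Let $u_t=t^{-\gamma/2}\epsilon_t$, except that $u_t=\Lambda\epsilon_t$ for $t=P+1,P+2$. The terms of $A_T$ are independent and symmetric, their variances are summable, and one of them is $\pm\Lambda^2$. So $A_T$ converges, and its limit has modulus at least $\Lambda^2$ with probability at least $1/2$. On that event $\liminf F_T/T^{2\gamma-1}\ge(1-\gamma)^2\Lambda^4$. For large $\Lambda$ this gives $F_T>C(T)$ infinitely often. □

**Proof of Corollary 3.2.** Part (a) follows from Corollary 2.3, with $v_t=t^{-\gamma}$ in its second part.

For $\gamma<1-2/\alpha$, part (b) is Theorem 3.1 with $C(T)=\max(1,\log T)$. For $\gamma>1-2/\alpha$ it follows from (a). If $\gamma=1-2/\alpha$, choose $\alpha_1>\alpha$ with $1/2-1/\alpha_1<\gamma<1-2/\alpha_1$. By Theorem 3.1, BIC fails for a member of $\mathcal N(\alpha_1,\gamma)\subseteq\mathcal N(\alpha,\gamma)$. □

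**Proof of Proposition 3.3.** Here $q=1/a$, and (2.3) holds a.s. by the three series theorem. Theorem 2.1 gives the first assertion.

In both of the stated models $\sum y_t^2<\infty$ a.s., so each $\mathrm{RSS}(p)$ increases to a finite limit. The limit is a.s. positive because the data have a joint density. Let $c_T=C(T)/T$ for the first criterion and $c_T=C(T)$ for the second. If $c_T\to\infty$ along a subsequence, order 0 is eventually chosen along it. This is wrong for $\phi=1-z/2$.

Otherwise $c_T$ is bounded. Take $\phi=1$. For large $n$, the event

$$|u_t-1|\le1/(2n)\ \text{ for }P\le t\le P+n,\qquad\sum_{t>P+n}u_t^2\le1$$

has positive probability. On it, for all $T\ge P+n$, we have $\mathrm{RSS}(0)\ge n/4$ and $\mathrm{RSS}(1)\le\sum_{t>P}(u_t-u_{t-1})^2\le10$. If $n$ is large enough, order 0 is rejected on this event for all large $T$. □
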